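# Laplacian Controllability of Sparse Graphs from Every Vertex by Adding Unweighted Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much an unweighted graph must be changed before a single leader can control its Laplacian dynamics. For large $n$, every $n$-vertex graph with maximum degree $\Delta\le n^{1/3}$ is shown to have a spanning supergraph that is controllable from each of its vertices and has maximum degree at most $2\Delta+C$, where $C$ is an absolute constant. For fixed $\Delta$, the number of new edges needed lies between $(\ell-1)/2$ and $O(\ell+\log^2 n)$, where $\ell$ is the minimum number of leaders of the given graph. Versions without any degree restriction hold if edges may also be deleted, or if auxiliary vertices may be added. As an application, the least sum of the maximum degree and the diameter of a single-input controllable graph on $n$ vertices is shown to be $(1+o(1))\log n/\log\log n$.

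## I. Introduction

In a consensus network every agent adjusts its state toward those of its neighbors, and external inputs act on a few agents called leaders. Whether the leaders can steer the whole network depends on the Laplacian eigenvectors of the underlying graph [1], [2], [3]. If the couplings may be chosen freely, one input is enough. Heymann's lemma [4] reduces a controllable multi-input system to a single-input one by feedback. Generic edge weights give a connected graph a simple spectrum and eigenvectors without zero entries [5], and integer weights of size $O(n^4)$ suffice [6]. Edge addition has also been studied for structural controllability, where the weights are again free [7]. These arguments do not apply to unweighted graphs. An edge of weight one is not a small perturbation, and while it removes some uncontrollable modes it may create others.

Positive results for unweighted graphs have therefore mostly concerned special families, such as paths and cycles [8] and threshold graphs [9], [10]. For the adjacency matrix, dense random graphs have been treated as well [11]. In [10], Hsu determined the minimum number of leaders of a connected threshold graph. He also raised the problem of designing single-input controllable graphs with small maximum degree and small diameter, and reduced the sum of the two from $n+1$ to about $n/2+4$. He closed by asking for further ways to connect controllable graphs. Later constructions interconnect identical controllable graphs or antiregular graphs [12], [13]. Attaching a leaf to every vertex also preserves controllability [14], and iterating this gives a tree on $2^h$ vertices with maximum degree $h$ and diameter $2h-1$. In all these constructions the topology is dictated by the controllability proof. A designer would prefer to choose a topology for its other merits and make it controllable afterwards. For strong structural controllability, robustness and a small number of leaders are known to conflict [15].

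We show that for ordinary controllability the topology can be chosen first. All results hold for sufficiently large $n$, and they fall into three groups.

1. Every graph with maximum degree $\Delta\le n^{1/3}$ becomes controllable from every vertex after edges are added. All but $O(\log^2n)$ vertices gain a bounded number of neighbors, and the maximum degree is at most $2\Delta+C$ (Theorem III.9). Since no edge is removed, no distance increases and the algebraic connectivity does not decrease.
2. For bounded $\Delta$, the number of edges needed equals the minimum number of leaders up to constant factors and an additive $O(\log^2n)$ (Theorem III.10). In particular, $o(n)$ edges suffice exactly when the largest eigenvalue multiplicity is $o(n)$. Graphs of arbitrary degree are handled by deletions or auxiliary vertices (Theorem III.12).
3. The design problem of [10] for the sum of maximum degree and diameter is solved asymptotically (Corollary III.13).

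The constants are very large and have not been optimized, and we make no claim about control energy.

The proof has two stages. First, a random graph of bounded degree reduces all multiplicities to $O(\log n)$ and spreads out all eigenvectors. The second stage uses twin vertices, which are the reason that threshold graphs need many leaders [10]. Here we create such symmetries on purpose. An edge between two symmetric vertices acts only on their difference, so a ladder of symmetric pairs with random rungs can be tuned without disturbing the rest of the graph. Once attached by a single edge, the ladder does the work of a generic weight.

Several ingredients are adapted from other settings. These are the symmetric and antisymmetric splitting used for two-lifts [16], the unique-neighbor argument for expander codes [17], and the two-step contraction of Shubin, Vakilian and Wolff for random Jacobi matrices [18].

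## II. Preliminaries

Let $\mathbb I_k=\{1,\dots,k\}$, let $\mathbf 1$ be the all-ones vector, and let $e_i$ be the standard basis vectors. Logarithms are natural. Graphs are simple, undirected and unweighted, but need not be connected. The maximum degree of $G$ is $\Delta(G)$, and its Laplacian matrix is
$$\mathcal L=\sum_{ij\in E(G)}(e_i-e_j)(e_i-e_j)^T .$$
We write $(\mathcal L,B)$ for the system $\dot x=-\mathcal Lx+Bu_{\rm in}$, and use the Popov–Belevitch–Hautus test.

**Theorem II.1** ([19]). *Let $M$ be real symmetric. The columns of $B,MB,M^2B,\dots$ span the whole space, that is, $(M,B)$ is controllable, if and only if no eigenvector of $M$ is orthogonal to all columns of $B$.*

A vertex set $S$ is a *leader set* if no Laplacian eigenvector vanishes on all of $S$. Equivalently, the control matrix with columns $e_i$, $i\in S$, makes the system controllable. Let $\ell(G)$ be the least size of a leader set and $m(G)$ the largest multiplicity of a Laplacian eigenvalue. Then $m(G)\le\ell(G)$. We say that $G$ is *controllable from $v$* if $\{v\}$ is a leader set. The next lemma is a form of the edge principle of Merris [20].

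**Lemma II.2.** *Let $G$ and $G'$ have the same vertices, and let $X$ be the set of endpoints of the edges in which they differ. If $S$ is a leader set of $G$, then $S\cup X$ is a leader set of $G'$.*

*Proof.* The two Laplacian matrices agree on every vector that vanishes on $X$. ∎

Suppose that $tk$ disjoint vertex pairs $W_{\alpha,j}=\{w_{\alpha,j},w'_{\alpha,j}\}$, $\alpha\in\mathbb I_t$, $j\in\mathbb I_k$, are marked in a graph. These pairs and the remaining single vertices are the *cells*. The pairs with first index $\alpha$ form *ladder* $\alpha$, and $W_{\alpha,1}$ is its *end cell*. The graph is *$(t,k)$-laddered* if the following hold.

- **(L1)** No pair $W_{\alpha,j}$ is an edge.
- **(L2)** For $j<k$, the edges between $W_{\alpha,j}$ and $W_{\alpha,j+1}$ are exactly $w_{\alpha,j}w_{\alpha,j+1}$ and $w'_{\alpha,j}w'_{\alpha,j+1}$.
- **(L3)** For $\alpha<t$, all four edges between $W_{\alpha,1}$ and $W_{\alpha+1,1}$ are present.
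- **(L4)** Any other two cells are either completely joined or nonadjacent.

To *switch* a pair of cells in (L4) is to pass from one alternative to the other. The graph then remains laddered. An edge $w_{\alpha,j}w'_{\alpha,j}$ added later is called a *rung*.

Exchanging the two vertices of every marked pair is an automorphism, so the vectors that are constant on cells form an $\mathcal L$-invariant subspace. Let $\Pi$ be the vertex–cell incidence matrix and put
$$Q=\Pi^T\mathcal L\Pi,\qquad D=\Pi^T\Pi. \tag{1}$$
Then $\mathcal L\Pi u=\lambda\Pi u$ if and only if $Qu=\lambda Du$. Switching the cells $i,j$ adds $\pm D_{ii}D_{jj}(e_i-e_j)(e_i-e_j)^T$ to $Q$.

Let $U_0$ be the space of vectors orthogonal to $\mathbf 1$ and constant on cells. Let $U_\alpha$ be spanned by the vectors $a_{\alpha,j}=(e_{w_{\alpha,j}}-e_{w'_{\alpha,j}})/\sqrt2$, $j\in\mathbb I_k$. Then
$$\mathbf 1^\perp=U_0\oplus U_1\oplus\dots\oplus U_t \tag{2}$$
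is an orthogonal decomposition into invariant subspaces. In the basis $(a_{\alpha,j})_j$, the restriction of $\mathcal L$ to $U_\alpha$ is tridiagonal, with entries $-1$ next to the diagonal. A rung adds $2a_{\alpha,j}a_{\alpha,j}^T$ to $\mathcal L$. It thus raises one diagonal entry of this tridiagonal matrix by $2$ and changes nothing else in (2).

## III. Main Results

In Sections III-A and III-B, $K$ is a fixed positive integer, all constants depend only on $K$, and $n$ is sufficiently large in terms of $K$.

### A. Eigenspaces Under Sparse Edge Changes

Let $Q$ be a real symmetric matrix of order at most $n$ with $Q\mathbf 1=0$, and let $D$ be a positive diagonal matrix. In this subsection, eigenvectors, multiplicities and leader sets refer to the equation $Qu=\lambda Du$, with the same $D$ throughout. Let $J\subseteq P$ be index sets with $p=|P|$, and assign a real number $\sigma_{ij}$ to each unordered pair in $P$. We assume:

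- **(P1)** $\log^2n\le p\le K|J|$, and $Q_{ji}=0$ whenever $j\in J$ and $i\notin P$.
- **(P2)** $P$ is a leader set for $Q$.
- **(P3)** Each index lies in at most $\sqrt p$ pairs with $\sigma_{ij}=0$.

For a graph $H$ on $P$, put
$$Q_H=Q+\sum_{ij\in H}\sigma_{ij}(e_i-e_j)(e_i-e_j)^T .$$
A pair is *idle for $H$* if it belongs to $H$ or has $\sigma_{ij}=0$. We call $Q_H$ *$\delta$-spread* if, for every nonconstant eigenvector $u$ and every $c\in\mathbb R$, more than $\delta p$ indices $i\in P$ satisfy $u_i\ne c$.

**Lemma III.1.** *For every $H$, the set $P$ is a leader set for $Q_H$, and an eigenvector of $Q_H$ that is constant on $P$ is constant.*

*Proof.* The first claim holds because $Q_Hu=Qu$ when $u$ vanishes on $P$. Suppose $Q_Hu=\lambda Du$ and $u=c$ on $P$. A row of $Q_H$ indexed by $J$ is supported in $P$ and sums to zero, so $\lambda c=0$. Hence $u-c\mathbf 1$ lies in the same eigenspace. It vanishes on $P$, so it is zero. ∎

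**Lemma III.2.** *There are a constant $\delta\in(0,1)$ and a random graph $F$ on $P$ with $\Delta(F)\le128K$ that have the following property. For every fixed graph $H$ on $P$ with $\Delta(H)\le\sqrt p$, the matrix $Q_{H\cup F}$ is $\delta$-spread with probability $1-O(1/p)$.*

The proof is in the Appendix. We fix this $\delta$. The next two lemmas will be used alternately. The first turns a leader set into a multiplicity bound, and the second turns a multiplicity bound into a smaller leader set.

**Lemma III.3.** *Let $0<\varepsilon<1$ and $\rho=\lceil14/\varepsilon^2\rceil$. Let $S\subseteq P$ be a leader set for $Q_H$ of size $s\ge\rho$, partitioned into $\lceil s/\rho\rceil$ blocks. Call a pair inner if it lies in one block, and suppose that at most $s$ inner pairs are idle for $H$. Let $H'$ contain each inner pair independently with probability $1/2$. Then, with probability at least $1-n2^{-s}$, all multiplicities of $Q_{H\cup H'}$ are at most $\lceil\varepsilon s\rceil$.*

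*Proof.* Put $m=\lceil\varepsilon s\rceil$. The set $S$ is still a leader set for $Q_{H\cup H'}$. Hence an eigenspace of dimension greater than $m$ restricts onto $\mathbb R^T$ for some $m$-set $T\subseteq S$.

Fix $T$ and condition on the choices of all pairs not contained in $T$. Such an eigenspace contains a nonzero vector vanishing on $T$. Its eigenvalue $\lambda$ is therefore an eigenvalue of the matrix obtained by choosing no pair inside $T$. This leaves at most $n$ values of $\lambda$.

Fix one of them. Suppose that two choices inside $T$ give matrices $Q_1,Q_2$ whose $\lambda$-eigenspaces $E_1,E_2$ both restrict onto $\mathbb R^T$. For $u\in E_1$ and $u'\in E_2$,
$$u^T(Q_1-Q_2)u'=\lambda u^TDu'-\lambda u^TDu'=0 .$$
Since $Q_1-Q_2$ is supported on $T\times T$, it is zero. So the two choices agree on every inner pair in $T$ that is not idle.

There are at most $2s/\rho$ blocks. By convexity, the number of these pairs is at least
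$$\frac12\Big(\frac{\rho m^2}{2s}-m\Big)-s\ge2s .$$
A union bound over $T$ and $\lambda$ gives failure probability at most $2^s\cdot n\cdot2^{-2s}$. ∎

**Lemma III.4.** *Suppose that $Q_H$ is $\delta$-spread and has all multiplicities at most $m$. Let $R\subseteq P$ and the integer $s$ satisfy*
$$s\ge4m/\delta,\qquad s\ge(48/\delta)\log n,\qquad |R|+s\le\delta p/2 .$$
*Fix linear functionals $c_1,\dots,c_s$, and draw $q_1,\dots,q_s$ uniformly without replacement from $P\setminus R$. With probability at least $1-n^{-2}$, no nonconstant eigenvector satisfies $u_{q_i}=c_i(u)$ for all $i$. In particular, taking all $c_i=0$, the sample is a leader set with this probability.*

*Proof.* Fix an eigenspace and impose the equations one at a time. If a nonconstant solution $u$ remains before step $i$, select one, and call the step a success if $u_{q_i}\ne c_i(u)$. If none remains, call the step a success as well.

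Each step succeeds with conditional probability at least $(\delta p-|R|-s)/p\ge\delta/2$. If a nonconstant solution survives to the end, every success has lowered the dimension, so there were fewer than $m\le\delta s/4$ successes. By the Chernoff bound this has probability at most $e^{-\delta s/16}\le n^{-3}$. There are at most $n$ eigenspaces. ∎

**Theorem III.5.** *There are a constant $C'$ and a random graph $H$ on $P$ with $\Delta(H)\le C'$ such that, with probability $1-o(1)$, the matrix $Q_H$ is $\delta$-spread and has all multiplicities at most $C'\log n$.*

*Proof.* Put $\varepsilon=\delta^2/64$, $\rho=\lceil14/\varepsilon^2\rceil$, $s_0=p$, and $s_i=\lfloor\delta p/2^{i+1}\rfloor$ for $i\ge1$. Let $h$ be the largest index with $s_h\ge(48/\delta)\log n$. Then $1\le h\le\log_2p$ and $s_h=O(\log n)$. Moreover,
$$s_1+\dots+s_h\le\frac{\delta p}2,\qquad s_{i+1}\ge\frac{\delta s_i}8\ge\frac{4\lceil\varepsilon s_i\rceil}\delta\quad(0\le i<h). \tag{3}$$

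Draw independently the graph $F$ of Lemma III.2 and two uniformly random orderings of $P$. Let $S_0$ be $P$ in the first ordering. Let $S_1,\dots,S_h$ be successive disjoint segments of the second ordering, of lengths $s_1,\dots,s_h$. Cut each $S_i$ into consecutive blocks of length $\rho$, the last possibly shorter. Let $H_i$ contain each inner pair of $S_i$ independently with probability $1/2$. Put
$$H^{(-1)}=F,\qquad H^{(i)}=F\cup H_0\cup\dots\cup H_i,\qquad H=H^{(h)} .$$
Then $\Delta(H)\le128K+2\rho$. For $0\le i\le h$ consider the following events.

- $(a_i)$ $Q_{H^{(i)}}$ is $\delta$-spread.
- $(b_i)$ At most $s_i$ inner pairs of $S_i$ are idle for $H^{(i-1)}$.
- $(c_i)$ $S_i$ is a leader set for $Q_{H^{(i-1)}}$.
- $(d_i)$ All multiplicities of $Q_{H^{(i)}}$ are at most $\lceil\varepsilon s_i\rceil$.

The graph $H_0\cup\dots\cup H_i$ is independent of $F$ and has degree at most $2\rho$. By Lemma III.2, $(a_i)$ fails with probability $O(1/p)$.

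Since $S_1,\dots,S_h$ are disjoint, an idle inner pair of $S_i$ has $\sigma=0$, or lies in $F$, or (if $i\ge1$) lies in $H_0$. The pairs of these kinds form a graph of degree at most $2\sqrt p$ that is independent of the ordering defining $S_i$. Each of the at most $\rho s_i/2$ inner pairs is uniformly distributed. By Markov's inequality, $(b_i)$ fails with probability $O(p^{-1/2})$.

Event $(c_0)$ always holds. By Lemma III.3, the probability that $(b_i)$ and $(c_i)$ hold but $(d_i)$ fails is at most $n^{-2}$.

For $i<h$, condition on $F$, on the ordered sets $S_0,\dots,S_i$, and on $H_0,\dots,H_i$. Then $S_{i+1}$ is a uniform sample from $P\setminus(S_1\cup\dots\cup S_i)$. By (3) and Lemma III.4, the probability that $(a_i)$ and $(d_i)$ hold but $(c_{i+1})$ fails is at most $n^{-2}$.

Thus all the events hold with probability $1-O(p^{-1/2}\log p)$. Events $(a_h)$ and $(d_h)$ give the theorem. ∎

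### B. Controllability of Laddered Graphs

From now on $k=2\lceil50\log n\rceil$. Let $A$ be the $k\times k$ tridiagonal matrix with entries $-1$ next to the diagonal and diagonal entries $d_j+2\omega_j$. Here the $d_j$ are arbitrary fixed reals, and the $\omega_j$ are independent and uniform on $\{0,1\}$.

By the three-term recurrence, every eigenvector of $A$ has a nonzero first entry. So the rational function
$$g(x)=e_1^T(A-xI)^{-1}e_1$$
takes the value $\infty$ exactly at the eigenvalues of $A$. The following estimate is uniform in $\lambda$. Its proof combines the two-step idea of [18] with the classical ping-pong sets for $x\mapsto x+2$ and $x\mapsto-1/x$.

**Lemma III.6.** *For all $\lambda\in\mathbb R$ and $c\in\mathbb R\cup\{\infty\}$, we have $\Pr(g(\lambda)=c)\le n^{-4}$.*

*Proof.* The continued fraction expansion of $g$ gives $g(\lambda)=-\xi_1$, where, on the projective line $\mathbb R\cup\{\infty\}$,
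$$\xi_{k+1}=0,\qquad \xi_j=\frac{-1}{\xi_{j+1}+d_j-\lambda+2\omega_j}.$$
Regard the law $\nu_j$ of $\xi_j$ as a square-summable function on the projective line with counting measure. Let $\mathcal T_a$ and $\mathcal I$ be the unitary operators induced by $x\mapsto x+a$ and $x\mapsto-1/x$, and put $\mathcal S=(\mathcal T_0+\mathcal T_2)/2$. Then $\nu_j=\mathcal I\mathcal T_{d_j-\lambda}\mathcal S\nu_{j+1}$. Since $\mathcal S$ commutes with translations,
$$\|\nu_j\|\le\|\mathcal S\mathcal I\mathcal S\|\,\|\nu_{j+2}\|. \tag{4}$$

The map $x\mapsto-1/x$ exchanges $Z=[-1,1)$ with its complement. Let $f$ be a unit vector, and let $\beta$ and $\gamma$ be the norms of $\mathcal Sf$ on $Z$ and off $Z$. We claim that
$$\tfrac32\beta^2+\gamma^2\le\tfrac98. \tag{5}$$
For $x\in Z$ write $f_i=f(x+2i)$. Then $(\mathcal Sf)(x+2i)=(f_i+f_{i-1})/2$, and $x+2i\in Z$ only for $i=0$. Add the inequalities
$$\begin{aligned}
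\tfrac32(f_0+f_{-1})^2&\le3f_0^2+3f_{-1}^2,\\
(f_i+f_{i-1})^2&\le3f_i^2+\tfrac32f_{i-1}^2\quad(i\ge1),\\
(f_i+f_{i-1})^2&\le\tfrac32f_i^2+3f_{i-1}^2\quad(i\le-1).
\end{aligned}$$
Each $f_i^2$ receives the coefficient $9/2$. Dividing by $4$, summing over $x$, and using $(\mathcal Sf)(\infty)=f(\infty)$ proves (5).

For a second unit vector $f'$, the same bound holds for the norms $\beta',\gamma'$ of $\mathcal S^*f'$ on and off $Z$. By the Cauchy–Schwarz inequality,
$$|\langle\mathcal S^*f',\mathcal I\mathcal Sf\rangle|\le\beta\gamma'+\gamma\beta'\le\tfrac98\sqrt{\tfrac23}<0.92 .$$
Now (4) shows that every atom of $\nu_1$ is at most $\|\nu_1\|\le0.92^{k/2}\le n^{-4}$. ∎

**Lemma III.7.** *Let $M$ be a fixed symmetric operator on a Euclidean space of dimension at most $n$. Let $z,b$ be fixed vectors with $b^TM^jz\ne0$ for some $j\ge0$. Put*
$$y=(z,-e_1/\sqrt2),\qquad M'=(M\oplus A)+yy^T .$$
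*With probability at least $1-4n^{-3}$, every eigenpair $(\lambda,(f,\phi))$ of $M'$ satisfies one of the following:*

1. *$\phi=0$, and $f$ is an eigenvector of $M$ orthogonal to $z$;*
2. *$\lambda\ne0$ and $b^Tf\ne0$.*

*Proof.* The rational function $r(x)=b^T(M-xI)^{-1}z$ is not identically zero. Let $\Lambda$ consist of $0$, the eigenvalues of $M$, and the real zeros of $r$. This set has at most $2n$ elements and does not depend on $A$. By Lemma III.6, with probability at least $1-4n^{-3}$,
$$g(\lambda)\notin\{\infty,\ -2-2z^T(M-\lambda I)^+z\}\quad\text{for all }\lambda\in\Lambda, \tag{6}$$
where $+$ denotes the pseudoinverse. Assume (6). With $\kappa=z^Tf-\phi_1/\sqrt2$, the eigenvalue equation reads
$$(M-\lambda I)f=-\kappa z,\qquad(A-\lambda I)\phi=\kappa e_1/\sqrt2 .$$

Suppose $\kappa=0$. If $\phi\ne0$, then $\phi_1\ne0$, and hence $f\ne0$. So $\lambda$ is a common eigenvalue of $M$ and $A$, contrary to (6). Therefore $\phi=0$ and the first alternative holds.

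Otherwise scale so that $\kappa=1$. No eigenvector of $A$ is orthogonal to $e_1$, so $A-\lambda I$ is invertible and $\phi_1=g(\lambda)/\sqrt2$. Also $z$ lies in the range of $M-\lambda I$, so $z^Tf=-z^T(M-\lambda I)^+z$. Thus
$$1=-z^T(M-\lambda I)^+z-g(\lambda)/2 .$$
By (6), $\lambda\notin\Lambda$. Hence $\lambda\ne0$ and $b^Tf=-r(\lambda)\ne0$. ∎

The two stages are combined in Algorithm 1, which computes no eigenvalues or eigenvectors.

> **Algorithm 1.** Completing a laddered graph
>
> **Input:** a $(t,k)$-laddered graph $G_0$, sets of cells $J\subseteq P$, and a set of *forbidden* pairs in $P$.
>
> 1. Draw $H$ as in Theorem III.5. Switch every pair of $H$ that is not forbidden, and call the result $G_1$.
> 2. Draw $q_1,\dots,q_t$ uniformly without replacement from the single-vertex cells of $P$ that are adjacent in $G_1$ to no end cell.
> 3. Add the edges $q_\alpha w_{\alpha,1}$, $\alpha\in\mathbb I_t$.
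> 4. Add each rung independently with probability $1/2$.

**Theorem III.8.** *There is a constant $C_K$ such that the following holds with $t=\lceil C_K\log n\rceil$. Let $G_0$ be a $(t,k)$-laddered graph with at most $n$ vertices, in which the vertices of end cells have degree at most $d$. Suppose that*

1. *$P$ contains all marked pairs, and the union of its cells is a leader set of $G_0$;*
2. *every cell adjacent to a cell of $J$ belongs to $P$;*
3. *$C_Kt(k+d)\le p\le K|J|$, where $p=|P|$;*
4. *the pairs of cells in (L2) and (L3) are forbidden, and each cell lies in at most $\sqrt p$ forbidden pairs.*

*Then $\Delta(H)\le C_K$ in Algorithm 1, and the output is controllable from every vertex with probability $1-o(1)$.*

*Proof.* Take $C_K=\max\{4C',48\}/\delta$. Use the matrices (1) of $G_0$. Let $\sigma_{ij}=0$ for forbidden pairs, and otherwise let $\sigma_{ij}=\pm D_{ii}D_{jj}$ be the coefficient of the switch. Then (P1)–(P3) hold, and $Q_H$ is the matrix (1) of the laddered graph $G_1$. We may assume the conclusion of Theorem III.5.

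The set $R$ of cells excluded in step 2 satisfies
$$|R|+t\le t(k+d+C'+1)\le2t(k+d)\le\delta p/2 .$$
Define
$$z_\alpha=e_{q_\alpha}-\tfrac12\big(e_{w_{\alpha,1}}+e_{w'_{\alpha,1}}\big)\in U_0 .$$
Let $\mathcal L_1$ be the Laplacian matrix of $G_1$, and let $M_0$ be its restriction to $U_0$. Apply Lemma III.4 with $c_\alpha(u)$ equal to the value of $u$ on $W_{\alpha,1}$. With probability at least $1-n^{-2}$,
$$\text{no eigenvector of }M_0\text{ is orthogonal to all of }z_1,\dots,z_t. \tag{7}$$
Fix such a choice. Only the rungs remain random.

The Laplacian of $G_1$ with the rungs added acts on $U_\alpha$ by a matrix $A_\alpha$ of the kind considered in Lemma III.6, and these matrices are independent. The edge $q_\alpha w_{\alpha,1}$ contributes $y_\alpha y_\alpha^T$, where
$$y_\alpha=e_{q_\alpha}-e_{w_{\alpha,1}}=z_\alpha-a_{\alpha,1}/\sqrt2 .$$
On $U_0\oplus\dots\oplus U_\alpha$ define
$$M_\alpha=(M_{\alpha-1}\oplus A_\alpha)+y_\alpha y_\alpha^T .$$
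By (2), $M_t$ is the restriction to $\mathbf 1^\perp$ of the Laplacian of the output.

For $\beta\ne\alpha$, the vectors $y_\beta$ and $z_\alpha$ have disjoint supports. Together with (L3) and step 2, this gives for $\alpha<t$
$$z_{\alpha+1}^TM_{\alpha-1}z_\alpha=z_{\alpha+1}^T\mathcal L_1z_\alpha=(\mathcal L_1)_{q_\alpha q_{\alpha+1}}-1\le-1 .$$
Since $A_\alpha$ is independent of $M_{\alpha-1}$, Lemma III.7 applies with $z=z_\alpha$ and $b=z_{\alpha+1}$. Except with probability $4n^{-3}$, every eigenvector of $M_\alpha$ orthogonal to $z_{\alpha+1}$ is then an eigenvector of $M_{\alpha-1}$ orthogonal to $z_\alpha$.

Suppose this holds for all $\alpha<t$. Descending from $\alpha=t-1$ to $\alpha=1$ and using (7), we see that no eigenvector of $M_{t-1}$ is orthogonal to $z_t$. By Theorem II.1, the vectors $M_{t-1}^jz_t$ span $U_0\oplus\dots\oplus U_{t-1}$.

Let $v$ be a vertex outside ladder $t$. The projection $b$ of $e_v$ onto $\mathbf 1^\perp$ is a nonzero vector of this space, so $b^TM_{t-1}^jz_t\ne0$ for some $j$. Apply Lemma III.7 to $M_{t-1}$, $z_t$ and $b$. Its first alternative has just been excluded. So, except with probability $4n^{-3}$, the operator $M_t$ is nonsingular and none of its eigenvectors vanishes at $v$. The only other Laplacian eigenvectors are then the nonzero multiples of $\mathbf 1$. Hence the output is controllable from $v$.

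For the vertices of ladder $t$, repeat the argument with the ladders in reverse order. In total Lemma III.7 is applied at most $2(t+n)\le4n$ times, so step 4 fails with probability at most $16n^{-2}$. ∎

### C. Design of Single-Input Controllable Graphs

Algorithm 1 changes at most $2C_K+2$ edges at each vertex, and only at vertices in cells of $P$. It remains to prepare its input.

**Theorem III.9.** *There are absolute constants $C$ and $n_0$ with the following property. Every graph $G$ with $n\ge n_0$ vertices and maximum degree $\Delta\le n^{1/3}$ has a spanning supergraph $G'$ that is controllable from every vertex and satisfies*
$$\Delta(G')\le2\Delta+C .$$
*Moreover, all but at most $C\log^2n$ vertices gain at most $C$ neighbors.*

*Proof.* Take $K=1$ and the corresponding $t$. Since $2tk(\Delta^2+1)\le n$, we can greedily choose $2tk$ vertices at pairwise distance at least $3$. Arrange them into pairs $W_{\alpha,j}$. Join each chosen vertex to all neighbors of its partner, and add the edges required by (L2) and (L3).

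The resulting graph $G_0$ is laddered. A chosen vertex has gained at most $\Delta+5$ neighbors, and any other vertex at most one.

Let $P=J$ be the set of all cells, so that $p\ge n/2$. Forbid every pair of adjacent cells, so that Algorithm 1 only adds edges. Each cell lies in at most $2\Delta+5\le\sqrt p$ forbidden pairs. Theorem III.8 applies with $d=2\Delta+5$, and the degree bounds follow. ∎

**Theorem III.10.** *For every $\Delta$ there is a constant $C(\Delta)$ such that the following hold for all graphs $G$ with $\Delta(G)\le\Delta$ and $n\ge C(\Delta)$ vertices.*

1. *$G$ can be made controllable from every vertex by adding at most $C(\Delta)(\ell(G)+\log^2n)$ edges, while keeping the maximum degree at most $C(\Delta)$.*
2. *Making $G$ controllable from even one vertex requires at least $(\ell(G)-1)/2$ edge additions or deletions.*

*Proof.* If $a$ changes produce a graph with a single leader, then Lemma II.2 gives $\ell(G)\le2a+1$. This proves the second claim.

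For the first, take $K=2\Delta+6$ and the corresponding $t$. Construct $G_0$ as in the preceding proof, so that $\Delta(G_0)\le d:=2\Delta+5$. Fix a smallest leader set of $G$. Let $P_0$ consist of the cells that meet this set or contain an endpoint of a new edge. Then $P_0$ contains all marked pairs, and
$$|P_0|\le\ell(G)+(2\Delta+1)tk .$$
By Lemma II.2, its union is a leader set of $G_0$.

Enlarge $P_0$ to a set $J$ of $\max\{|P_0|,\lceil C_Kt(k+d)\rceil\}$ cells. Let $P$ consist of $J$ and all cells adjacent to it, so that $p\le K|J|$. Forbid the adjacent pairs in $P$. Theorem III.8 applies, and Algorithm 1 only adds edges. The total number of new edges is $O(tk+p)=O(\ell(G)+\log^2n)$, with constants depending only on $\Delta$. ∎

**Corollary III.11.** *Let $G_n$ be $n$-vertex graphs of uniformly bounded degree, with $n\to\infty$. The following are equivalent.*

1. *Some $o(n)$ edge additions and deletions make $G_n$ controllable from some vertex.*
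2. *Some $o(n)$ edge additions make $G_n$ controllable from every vertex.*
3. *$m(G_n)=o(n)$.*

*Proof.* By Theorem III.10, each of the first two statements is equivalent to $\ell(G_n)=o(n)$. This implies the third.

Conversely, let $\Delta$ bound the degrees. Factor the Laplacian characteristic polynomial as $\prod_ff^{m_f}$, with the $f$ distinct, monic and irreducible over $\mathbb Q$. For each $f$ choose a root $\lambda$, and choose $m_f$ vertices on which the restriction of $\ker(\mathcal L-\lambda I)$ is injective. Injectivity is a rank condition over $\mathbb Q(\lambda)$, so the same vertices serve for every conjugate of $\lambda$. Hence $\ell(G_n)\le\sum_fm_f$.

For each $r$, only finitely many monic integer polynomials of degree less than $r$ have all their roots in $[0,2\Delta]$. If $N_r$ is their number, then
$$\ell(G_n)\le n/r+N_r\,m(G_n).$$
Divide by $n$, let $n\to\infty$, and then let $r\to\infty$. ∎

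Edge additions alone cannot work for all graphs, as the complete graph shows. The next theorem has no degree restriction.

**Theorem III.12.** *There are absolute constants $C$ and $n_0$ such that the following hold for every graph $G$ with $n\ge n_0$ vertices.*

1. *There is a graph $G'$ on the same vertices, controllable from every vertex, with $\Delta(G')\le\Delta(G)+C$. Outside a set of at most $C\log^2n$ vertices, $G$ and $G'$ differ by a graph of maximum degree at most $C$.*
2. *$G$ is an induced subgraph of a graph that is controllable from every vertex and has at most $C(\ell(G)+\log^2n)$ additional vertices, each of degree at most $C$. Exactly $\ell(G)$ edges join $G$ to the additional vertices, and no proper extension of this kind has fewer such edges.*

*Proof.* For the first claim take $K=1$. Choose any $2tk$ vertices, delete all edges at them, arrange them into pairs, and insert the edges of (L2) and (L3). Let $P=J$ be the set of all cells, and forbid only the pairs in (L2) and (L3). Apply Theorem III.8 with $d=5$.

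For the second claim take $K=2$, and use Theorem III.8 with $4n$ in place of $n$. Let $S$ be a smallest leader set of $G$. Form $G_0$ by adding

- a new leaf at each vertex of $S$;
- $2tk$ new vertices carrying only the edges of (L2) and (L3);
- $\ell(G)+\lceil C_Kt(k+5)\rceil$ isolated vertices.

Then $G_0$ has at most $4n$ vertices. Suppose an eigenvector of $G_0$ vanishes on all new vertices. The equations at the leaves force it to vanish on $S$. It then restricts to an eigenvector of $G$ vanishing on $S$, which is impossible.

So we may take $P$ to be the set of new cells and $J$ to be $P$ without the leaves. With the same forbidden pairs as before and $d=5$, Theorem III.8 applies. It changes no edge at a vertex of $G$.

Finally, consider any extension that contains $G$ as an induced subgraph and is controllable from a new vertex. The vertices of $G$ with a new neighbor form a leader set of $G$, because an eigenvector of $G$ vanishing on them would extend by zero. Hence there are at least $\ell(G)$ joining edges. ∎

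**Example III.1.** Take any $c$ graphs, each controllable from one of its vertices, with a sufficiently large total order $n$. Their disjoint union has $\ell=c$. By Theorem III.12, one edge from each of them to a bounded-degree network of $O(c+\log^2n)$ relay vertices gives a graph controllable from every vertex. If their degrees are bounded, Theorem III.10 achieves this with $O(c+\log^2n)$ new edges, within and between the graphs, and no relays. This addresses the interconnection question of [10] without requiring identical or antiregular pieces as in [12].

**Example III.2.** Apply Theorem III.9 to a family of cubic expanders. The resulting graphs have bounded degree, logarithmic diameter and algebraic connectivity bounded away from zero, and they are controllable from every vertex. Thus, for bounded degree, controllability from one leader is compatible with the best possible order of algebraic connectivity. This contrasts with the trade-off found for strong structural controllability in [15].

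We finish with the design problem of [10].

**Corollary III.13.** *Among single-input Laplacian controllable graphs on $n$ vertices, as $n\to\infty$,*
$$\min\big(\Delta(G)+\operatorname{diam}G\big)=\frac{\log n}{\log\log n-2\log\log\log n}+O\!\left(\frac{\log n}{(\log\log n)^2}\right).$$
*The same formula holds among graphs controllable from every vertex, and among all connected graphs.*

*Proof.* A single-input controllable graph has a simple spectrum and is therefore connected. It suffices to prove the upper bound for graphs controllable from every vertex and the lower bound for connected graphs. Put $\mu=\log\log n$ and $\eta=\mu-2\log\mu$.

For the upper bound let $a=\lceil\mu^{-2}\log n\rceil$. Take the generalized de Bruijn graph [21] on $\mathbb Z_n$, in which $i$ is joined to $ai,\dots,ai+a-1$, and discard loops and repeated edges. Each residue occurs exactly $a$ times in these lists, so the maximum degree is at most $2a$. Within $h$ steps from $i$ one reaches $a^hi,\dots,a^hi+a^h-1$. Since $\log a\ge\eta$, the diameter is at most $\lceil\eta^{-1}\log n\rceil$. Theorem III.9 gives a supergraph controllable from every vertex, with maximum degree at most $4a+C$ and no larger diameter.

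For the lower bound, a connected graph with maximum degree $\Delta\ge2$ satisfies $n\le\Delta^{1+\operatorname{diam}G}$. Write $\Delta=y\mu^{-2}\log n$, so that $\log\Delta=\eta+\log y$. By the convexity of $1/x$,
$$\Delta+\operatorname{diam}G+1\ge\Big(\frac y{\mu^2}+\frac1\eta-\frac{\log y}{\eta^2}\Big)\log n\ge\frac{\log n}\eta .$$
The last step uses $\log y\le y/e$ and, for large $n$, $\mu^2\le e\eta^2$. ∎

## IV. Conclusion

We have shown that every sufficiently large graph with maximum degree $\Delta\le n^{1/3}$ can be made Laplacian controllable from every vertex by adding unweighted edges, with final maximum degree at most $2\Delta+C$. For bounded degree, the number of edges required is determined by the minimum number of leaders, up to constant factors and an additive $O(\log^2n)$. Controllability also has no asymptotic effect on the least possible sum of maximum degree and diameter.

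Both the factor $2$ and the term $\log^2n$ arise from the ladders, and we do not know whether either is necessary. It would also be useful to have versions with small constants, and bounds on the control energy of the resulting networks.

## Appendix: Proof of Lemma III.2

Partition $P=P_1\cup P_2$ so that each $J_a=J\cap P_a$ has at least $p/(3K)$ elements. Split $P_a$ into at most $3K$ groups of size at most $|J_{3-a}|$. For each group choose $32$ uniformly random injections into $J_{3-a}$, all independently. Let $F_a$ join each index of $P_a$ to its images, and put $F=F_1\cup F_2$. Then $\Delta(F)\le32+96K\le128K$. Set
$$\Gamma=e^32^{32}(414K)^8,\qquad\delta=1/(2\Gamma).$$

Suppose that $Q_{H\cup F}$ is not $\delta$-spread. Then there are an eigenpair $(\lambda,u)$ with $u$ nonconstant and a real $c$ such that $X=\{i\in P:u_i\ne c\}$ has size $x\le\delta p$. By Lemma III.1, $x\ge1$. By symmetry it suffices to bound the probability that this happens with $|X\cap P_1|\ge x/2$.

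Condition on $F_2$ and put $Q'=Q_{H\cup F_2}$. Below, "idle" means idle for $H\cup F_2$. Each index lies in at most $3\sqrt p$ idle pairs. Define
$$y_j=\sum_{i\in X}Q'_{ji}(u_i-c)-\lambda cD_{jj}\qquad(j\in J_2).$$
Row $j$ of $Q'$ is supported in $P$ and sums to zero. So for $j\in J_2\setminus X$, the eigenvalue equation at $j$ becomes
$$y_j=\sum_{\substack{i\in X\cap P_1\\ ij\in F_1\text{ not idle}}}\sigma_{ij}(u_i-c). \tag{8}$$
In particular, the support $Y$ of $y$ has at most $33x$ elements.

For fixed $X$, the vector $y$ lies in the span of $x$ columns of $Q'$ and the diagonal of $D$, restricted to $J_2$. This space has dimension at most $2x$ and does not depend on $F_1$, $\lambda$ or $c$. The zero set of a vector in this space is determined by a maximal independent family of coordinate functionals that vanish on the vector. Hence $Y$ belongs to a fixed family of at most
$$\sum_{i\le2x}\binom pi\le(ep/x)^{2x}$$
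sets.

Fix $X$ and a member $Y$ of this family with $|Y|\le33x$. Reveal the images of the indices in $X\cap P_1$ one at a time. There are between $16x$ and $32x$ of them. Call an image $j$ of $i$ *wasted* if $j\in X\cup Y$, if $j$ has already appeared, or if $ij$ is idle.

Each image is uniform on at least $p/(3K)-x\ge p/(6K)$ values. Its conditional probability of being wasted is therefore at most
$$\frac{6K(66x+3\sqrt p)}p\le414K\sqrt{x/p}.$$

Suppose an eigenvector gives rise to this pair $(X,Y)$. Then every image $j$ that is not wasted must appear again later. Otherwise the sum in (8) would consist of exactly one nonzero term, contradicting $j\notin Y$. The images that are not wasted are distinct, and their repetitions are wasted. So at least half of all images, and hence at least $8x$, are wasted. This has probability at most $2^{32x}\big(414K\sqrt{x/p}\big)^{8x}$.

There are at most $(ep/x)^x$ sets $X$ of size $x$. Summing over $x$, $X$ and $Y$ bounds the probability by
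$$\sum_{1\le x\le\delta p}\Big(\frac{\Gamma x}p\Big)^x\le\frac\Gamma p\sum_{x\ge1}x2^{1-x}=\frac{4\Gamma}p .$$
Together with the symmetric case, the failure probability is at most $8\Gamma/p$. ∎
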